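# Cycling Helps: Tight Rates for Learning Rate Schedulers in Non-Convex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic learning rate schedulers are widely used to train non-convex models, but their known guarantees are no better than those of a tuned constant learning rate. We prove that they are polynomially faster and determine by how much. We count the steps that plain stochastic gradient descent (SGD) needs before an iterate has gradient norm at most $\epsilon$. The objective has Lipschitz gradient and Hessian, the noise is bounded, and the dimension is arbitrary. Up to logarithmic factors, the worst-case count is $\epsilon^{-4}$ for monotone, one-cycle and i.i.d. random learning rates, $\epsilon^{-15/4}$ for triangular cycles, $\epsilon^{-11/3}$ for cosine annealing with warm restarts, and $\epsilon^{-7/2}$ for multi-step decay with restarts. Each upper bound has a matching lower bound. No learning rate rule in the usual stable range improves on $\epsilon^{-7/2}$, even if it is randomized or adaptive. Under an additional assumption on the noise, the cyclic schedulers reach second-order stationary points at the same rates.

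## 1 Introduction

Neural networks are often trained with learning rates that rise as well as fall. Common choices are triangular cycles [1], cosine annealing with warm restarts [2] and the one-cycle scheduler [3]. They compete with monotone choices such as multi-step decay and the knee scheduler [4]. Devapriya et al. [5] proposed a probabilistic learning rate scheduler (PLRS), which draws each rate independently from an interval. They analyzed it for Hessian-Lipschitz objectives with bounded noise, and hypothesized that it subsumes the deterministic schedulers.

For smooth non-convex objectives, a constant learning rate finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps [6]. With only a Lipschitz gradient and bounded variance, no algorithm does better [7]. Analyses of cosine and step decay recover this rate up to logarithms [8, 9].

A Lipschitz Hessian permits $\tilde O(\epsilon^{-7/2})$. Fang et al. [10] obtain this by monitoring when SGD leaves a ball and returning an average of iterates. Cutkosky and Mehta [11] use normalized momentum with extrapolation. Arjevani et al. [12] give a matching lower bound for zero-respecting algorithms under bounded variance. The iterates of SGD themselves can be slower. Drori and Shamir [13] prove $\epsilon^{-4}$ lower bounds for them, even on quadratics when the rates are constant or decay polynomially.

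Schedules are known to help in other settings. Geometric decay improves the last iterate in least squares [14]. With exact gradients, non-monotone and random step sizes accelerate convex optimization [15, 16, 17], and adaptive step sizes accelerate Hessian-Lipschitz non-convex optimization [18, 19]. For convex SGD with sufficiently large noise, however, Grimmer and Shen [20] find that the optimal schedule is monotone.

### 1.1 Motivation

These results leave open whether raising the learning rate again ever improves the complexity of non-convex SGD. They also do not say whether the shape of a cycle matters, or whether independent random rates can replace cycles. We answer all three questions under the smoothness and bounded-noise assumptions used in [5].

### 1.2 Our contributions

1. We prove a convergence theorem for general periodic schedules (Theorem 1) and extend it to second-order stationarity (Theorem 2). To our knowledge, these are the first dimension-free rates below $\epsilon^{-4}$ for the iterates of plain SGD with a predetermined schedule on this problem class.
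2. We give a necessary condition for the success of any deterministic schedule (Theorem 3). It implies that $\Omega(\epsilon^{-3/2})$ changes of direction are needed to beat $\epsilon^{-4}$.
3. We show that i.i.d. rates gain at most a logarithmic factor over a constant rate, and that no rule beats $\epsilon^{-7/2}$ (Theorem 4).
4. We determine the complexity of the standard schedulers in all problem parameters, up to logarithms (Theorem 5).

## 2 Learning rate schedulers

To minimize $f:\mathbb R^d\to\mathbb R$, SGD performs
$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big),\qquad 0\le\eta_t\le1/\beta. \tag{1}$$
Here $\xi_t$ is the gradient noise and $\beta$ is the smoothness constant. We compare the following families.

- **$K$-piece schedules** are deterministic sequences that split into at most $K$ consecutive monotone runs. Constant, multi-step and knee schedules have $K=1$. One-cycle has $K=2$.
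- **I.i.d. schedules** draw each $\eta_t$ from one distribution, independently of each other and of the noise. PLRS is the uniform case.
- **Cyclic schedules with profile $\psi$** have a period $P$ and rates
$$\eta_t=\eta_{\min}+(\eta_{\max}-\eta_{\min})\,\psi\Big(\frac{(t\bmod P)+1/2}{P}\Big),\qquad 0\le\eta_{\min}\le\eta_{\max}.$$
- **Multi-step schedules with restarts** repeat a cycle of $m$ equally long stages, halving the rate between stages.

A profile $\psi:(0,1)\to(0,1]$ has *order* $k>0$ if it has at most two monotone pieces and, for some $\alpha>0$,
$$\alpha\min(u,1-u)^k\le\psi(u)\le(1-u)^k/\alpha.$$
The triangular profile $2\min(u,1-u)$ has order 1. The cosine profile $(1+\cos\pi u)/2$ has order 2.

## 3 Preliminaries and definitions

Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $\psi$ when a profile is involved. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, and $\mathcal F_t$ is the history before $\xi_t$ is drawn.

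**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. For $f$ with $\rho$-Lipschitz Hessian, it is *$\epsilon$-second-order stationary* if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

**Definition 2.** A schedule *succeeds in $T$ steps* if, on every instance satisfying A1–A4 below and in every dimension, one of $x_0,\dots,x_T$ is $\epsilon$-stationary with probability at least $2/3$. The *complexity* of a family is the least $T$ for which one of its members succeeds. That member may be tuned to $\epsilon$ and to the constants in A1–A4.

We use the following inequality of Pinelis [21, Theorem 3.5]. If $X_s$ are martingale differences in a Hilbert space and $\|X_s\|\le b_s$ for deterministic $b_s$, then
$$\mathbb P\Big(\Big\|\sum_sX_s\Big\|\ge v\Big)\le2\exp\Big(-\frac{v^2}{2\sum_sb_s^2}\Big). \tag{2}$$

## 4 Proof of convergence

**Assumptions.**

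- **A1.** $\nabla f$ is $\beta$-Lipschitz.
- **A2.** $\nabla^2f$ is $\rho$-Lipschitz.
- **A3.** $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\|\xi_t\|\le\sigma$.
- **A4.** $f(x_0)-\inf f\le\Delta$.

It is convenient to change units. Put $r=\sqrt{\epsilon/\rho}$, and replace $f(x)$ by $f(rx)/(\epsilon r)$ and $x_t$ by $x_t/r$. Then $\epsilon=\rho=1$, and the learning rates become $h_t=\sqrt{\rho\epsilon}\,\eta_t$. The smoothness constant, noise bound and initial gap become
$$L=\frac{\beta}{\sqrt{\rho\epsilon}},\qquad S=\frac\sigma\epsilon,\qquad D=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}. \tag{3}$$
**All theorems and proofs use these units.** We assume that $S\ge L\ge C_*$ and $D\ge C_*$ for a large absolute constant $C_*$. This holds whenever $\epsilon$ is small enough.

Write $\tau_{s,t}=\sum_{s\le j<t}h_j$, and call $\tau_{0,t}$ the *clock* at step $t$. For a schedule of period $P$, define
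$$\bar h=\max_jh_j,\qquad \nu=\sum_{j=0}^{P-1}\frac{h_j^2}{(1/L+\tau_{j,P})^2},\qquad \iota=\log(PS).$$
The peak $\bar h$ controls how far the noise moves the iterate. The quantity $\nu$ controls how much noise remains in the gradient when a cycle ends. Our first result needs only these two to be small.

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Assume A1–A4, and let $(h_t)$ be positive and $P$-periodic with*
$$\tau_{0,P}=1,\qquad S^2\max(\bar h,\nu)\le c_1\iota^{-4}. \tag{4}$$
*Let $M\ge C_1D\iota$, and let $I$ be uniform on $\{1,\dots,M\}$, independently of the run. Then $\|\nabla f(x_{IP})\|\le1$ with probability at least $0.9$.*

Thus it suffices to run a random number of cycles and return the last iterate. The formal proof is in Appendices A and B.

**Proof sketch.** In a cycle where the iterates leave a small ball, $f$ decreases by a definite amount. In any other cycle it increases by much less, if at all. Most cycles therefore stay in a ball, where $f$ is nearly quadratic. This dichotomy, and the splitting of the Hessian by sign used to prove it, follow Fang et al. [10].

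We then bound the gradient at a single iterate. In directions of positive curvature we look backward: the decay at the end of the cycle has removed the noise. In the other directions we look forward: a large gradient would make the next cycle leave its ball either often or very early. Both outcomes cause a large expected decrease of $f$, so this can happen in only a few cycles. ∎

To exclude saddle points, the noise must reach every direction.

- **A5.** In the original units, $\xi_t=\phi(x_t,\omega_t)+\zeta_t$. The $\omega_t$ are i.i.d., $\mathbb E\phi(x,\omega)=0$, and each $\phi(\cdot,\omega)$ is $\beta$-Lipschitz. The $\zeta_t$ are i.i.d., independent of $(\omega_t)$, and uniform in a centered ball of radius $\sigma_0\in(0,\sigma]$.

**Theorem 2.** *In the setting of Theorem 1, assume also A5. With probability at least $0.9$,*
$$\|\nabla f(x_{IP})\|\le1\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x_{IP}))\ge-C\log(Pd\sigma/\sigma_0).$$

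Reducing $\epsilon$ by a squared logarithm gives an $\epsilon$-second-order stationary point. The proof, in Appendix C, uses the coupling idea of Jin et al. [22].

We next ask what a schedule must do to succeed. Put $n=\lfloor S^2/64\rfloor$, and call an index $t$ *cold* if
$$\tau_{\max(t-n,0),\,t}<1/L.$$
Let $\mathcal N$ be the least number of closed intervals of length $1/2$ that cover the clock values of all cold indices $t\le T$.

**Theorem 3.** *If a deterministic schedule has $\mathcal N\le D/16$, then there is an instance satisfying A1–A4 on which $\min_{t\le T}\|\nabla f(x_t)\|\ge2$ with probability at least $0.99$.*

A successful schedule must therefore be cold at $\Omega(D)$ well-separated clock values. A monotone schedule has to use small rates throughout the time between them, whereas a cyclic schedule can advance its clock quickly. The formal proof is in Appendix D.

**Proof sketch.** At indices that are not cold, high-dimensional noise keeps the gradient of a stiff quadratic large, as in [13]. For each interval of the cover we add a coordinate with a cosine potential. We initialize it so that it crosses the steep part of the potential during that interval. ∎

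The last result of this section treats random and adaptive rates. Its proof is in Appendix E.

**Theorem 4.** *In each case below there is an instance satisfying A1–A4 on which $\min_{t\le T}\|\nabla f(x_t)\|>1$ with probability at least $0.9$.*

*(a) The schedule is i.i.d. and $T\le cDS^2L/\log(DSL)$.*

*(b) The rates in $[0,1/L]$ are chosen by any rule and $T\le cDS^2$. The rule may know $f$ and all past and future noise.*

## 5 Comparison of schedulers

We now apply these theorems to the families of Section 2. The calculations are in Appendix F.

**Theorem 5.** *The complexities are as follows. The last column fixes $\beta,\rho,\sigma,\Delta$ and omits logarithms.*

| Family | Complexity | Dependence on $\epsilon$ |
|---|---|---|
| $K$-piece, $1\le K\le D/100$ | $\Theta(DS^2L)$ | $\epsilon^{-4}$ |
| I.i.d. | $\tilde\Theta(DS^2L)$ | $\epsilon^{-4}$ |
| Triangular cycles | $\tilde\Theta(DS^2L^{1/2})$ | $\epsilon^{-15/4}$ |
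| Cosine with warm restarts | $\tilde\Theta(DS^2L^{1/3})$ | $\epsilon^{-11/3}$ |
| Cyclic, any fixed profile of order $k$ | $\tilde\Theta(DS^2L^{1/(k+1)})$ | $\epsilon^{-7/2-1/(2k+2)}$ |
| Multi-step with restarts | $\tilde\Theta(DS^2)$ | $\epsilon^{-7/2}$ |
| All rules, including adaptive ones | $\tilde\Theta(DS^2)$ | $\epsilon^{-7/2}$ |

### 5.1 Results for schedulers with few cycles

Constant, multi-step, knee and one-cycle schedules all need $\Omega(\Delta\beta\sigma^2\epsilon^{-4})$ steps, however they are tuned. For small $\epsilon$, so do warm restarts with doubling periods, since they have only $O(\log T)$ monotone runs.

### 5.2 Results for cyclic schedulers

The exponent depends only on the order to which the profile vanishes at the end of a cycle. In our tuning, the rates in each cycle sum to $1/\sqrt{\rho\epsilon}$ in the original units. For cosine annealing this gives a period of $\tilde\Theta(\epsilon^{-13/6})$ steps and a peak rate of $\tilde\Theta(\epsilon^{5/3})$. The classical constant rate, of order $\epsilon^2$, is much smaller.

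### 5.3 Results for probabilistic schedulers

Every i.i.d. schedule, including PLRS, is polynomially slower in the worst case than tuned triangular or cosine cycles. Read as a statement about worst-case complexity, the hypothesis of [5] is therefore false. More elaborate randomization improves on the best deterministic schedule by at most logarithmic factors.

### 5.4 Limitations and broader impact

Except in the first row of the table, the bounds match only up to logarithms. They assume bounded noise, and the tuning uses the problem constants. The lower bounds use dimension polynomial in $T$ and $D$, and their noise does not satisfy A5.

The separations concern the iterates of SGD. With averaging and a stopping test, a constant rate already attains the exponent $7/2$ [10]. We report no experiments, and worst-case bounds do not determine which scheduler trains a particular network fastest.

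## 6 Concluding remarks

Cyclic learning rates give plain SGD a polynomial advantage over all deterministic monotone schedules and all i.i.d. schedules. Large rates move the iterate across the landscape, and small rates remove noise from its gradient. A fixed schedule cannot know when the iterate is near a stationary point, so it has to alternate between the two. The exact logarithmic factors remain open, as does the dimension-free complexity under higher-order smoothness.

---

# Appendix

## A Additional results needed to prove Theorem 1

Put $R=c_0/\sqrt\iota$. We first choose $c_0$ small, and then choose $c_1$ small and $C_1,C_*$ large in terms of $c_0$. Constants written $C$ do not depend on these choices. By (4), we have $\bar h\le1/L$ and $5\bar hS\le R$. Smoothness then gives, on every sample path,
$$f(x_{t+1})\le f(x_t)-\tfrac{h_t}2\big(\|\nabla f(x_t)\|^2-S^2\big). \tag{5}$$

Cycle $i$ consists of the indices $iP,\dots,(i+1)P$. Fix a base index $a$ in this cycle and write
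$$g=\nabla f(x_a),\qquad H=\nabla^2f(x_a)=A-B,$$
where $A,B\succeq0$ and $AB=0$. Let $\Pi$ be the orthogonal projection onto the range of $A$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Define
$$U_{s,t}=\prod_{s\le j<t}(\mathrm{Id}-h_jA),\qquad V_{s,t}=\prod_{s\le j<t}(\mathrm{Id}+h_jB)^{-1},\qquad w_{s,t}=\frac1{1/L+\tau_{s,t}}.$$
For $0\le\lambda\le L$ we have $\prod(1-h_j\lambda)\le\prod(1+h_j\lambda)^{-1}\le(1+\lambda\tau_{s,t})^{-1}$. Together with $h_s\le1/L$, this gives
$$\|AU_{s,t}\|\le w_{s,t},\qquad\|BV_{s,t}\|\le w_{s,t},\qquad w_{s+1,t}\le2w_{s,t}. \tag{6}$$
Whenever $\tau_{s,t}\le1$, comparison with $\int_0^1dv/(1/L+v)$ gives
$$\sum_{j=s}^{t-1}h_j\big(w_{j+1,t}+w_{s,j+1}\big)\le3\log(1+L)\le C\iota. \tag{7}$$

Let $q(u)=\langle g,u\rangle+\frac12u^\top Hu$. For $t\ge a$, set
$$u_t=x_t-x_a,\qquad e_t=\nabla f(x_t)-\nabla q(u_t),\qquad z_t=-\sum_{s=a}^{t-1}h_sU_{s+1,t}\Pi\xi_s.$$
Then $\|e_t\|\le\|u_t\|^2/2$ by A2. Put $y_t=u_t-z_t$ and $p_t=\nabla q(y_t)$. Since $Hz_t=Az_t$, the SGD update becomes
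$$y_{t+1}=y_t-h_t\big(p_t+e_t+\Pi^\perp\xi_t\big),\qquad y_a=0. \tag{8}$$

### A.1 Concentration

**Lemma 1.** *Given $\mathcal F_{iP}$, with probability at least $1-(PS)^{-10}$, the following hold for all $a<t$ in cycle $i$.*

*(a) $\|z_t\|+\big\|\sum_{s=a}^{t-1}h_s\Pi^\perp\xi_s\big\|\le R^3\sqrt{\tau_{a,t}}$.*

*(b) $z_t^\top Az_t\le R^3$.*

*(c) $-\sum_{s=a}^{t-1}h_s\langle p_s,\Pi^\perp\xi_s\rangle\le\frac14\sum_{s=a}^{t-1}h_s\|p_s\|^2+R^3$.*

*(d) $\|Az_t\|\le R$ when $a=iP$ and $t=(i+1)P$.*

*Proof.* Fix $a,t$ and condition on $\mathcal F_a$. Apply (2) to the two sums in (a), to $A^{1/2}z_t$, and to $Az_t$. By (6) and (7), the corresponding values of $\sum b_s^2$ are at most
$$S^2\bar h\tau_{a,t},\qquad CS^2\bar h\iota,\qquad4S^2\nu.$$
For the middle bound we used $\|A^{1/2}U_{s,t}\|^2\le\|AU_{s,t}\|$. Each squared norm is at most $C\iota\sum b_s^2$, except with probability $(PS)^{-15}$. Statements (a), (b) and (d) now follow from (4).

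For (c), let $X_s=-h_s\langle p_s,\Pi^\perp\xi_s\rangle$ and $\gamma=1/(2\bar hS^2)$. Hoeffding's lemma gives
$$\mathbb E[e^{\gamma X_s}\mid\mathcal F_s]\le e^{\gamma h_s\|p_s\|^2/4}.$$
By Markov's inequality, $\sum(X_s-h_s\|p_s\|^2/4)\le15\iota/\gamma\le R^3$, except with probability $(PS)^{-15}$. A union bound over $a$ and $t$ finishes the proof. ∎

Call cycle $i$ *good* if the conclusions of Lemma 1 hold.

### A.2 Descent over a cycle

The *epoch* starting at $a$ ends at the first index $b$ of the cycle with $\|x_b-x_a\|>R$. In that case we say that it *exits*. If there is no such index, it ends at the end of the cycle.

**Lemma 2.** *In a good cycle, every epoch satisfies*
$$f(x_b)-f(x_a)\le-\frac{\|x_b-x_a\|^2}{16\tau_{a,b}}+CR^3.$$
*If $\|\nabla f(x_a)\|\ge3S$, this holds whether or not the cycle is good.*

*Proof.* Write $\tau=\tau_{a,b}\le1$.

Suppose first that $\|g\|\ge3S$. Since $LR\le S$, we have $\|\nabla f(x_t)\|\ge2S$ for $a\le t<b$. By (5), step $t$ decreases $f$ by at least
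$$\tfrac38h_t\|\nabla f(x_t)\|^2\ge\|x_{t+1}-x_t\|^2/(6h_t).$$
Summing and applying Cauchy–Schwarz proves the claim.

Now suppose that $\|g\|<3S$. Each step of the epoch has length at most $5Sh_t$, so
$$\|u_b\|\le\min(2R,\,5S\tau). \tag{9}$$
Let $J=\sum_{t=a}^{b-1}h_t\|p_t\|^2$. Using (8), $H\preceq A$, $A\Pi^\perp=0$ and $h_tL\le1$, we get
$$q(y_{t+1})-q(y_t)\le-\tfrac{h_t}2\|p_t\|^2+\tfrac{h_t}2\|e_t\|^2-h_t\langle p_t,\Pi^\perp\xi_t\rangle.$$
By Lemma 1(c), it follows that $q(y_b)\le-J/4+CR^3$.

Equation (8) also gives $\Pi p_{t+1}=(\mathrm{Id}-h_tA)\Pi p_t-h_tAe_t$. Choose $s\in[a,b)$ with $\|p_s\|^2\le J/\tau$, and unroll this recursion from $s$. By (6) and (7),
$$\|\Pi p_b\|\le\sqrt{J/\tau}+C\iota R^2\le\sqrt{J/\tau}+C.$$
Lemma 1(a) and (b) now yield
$$q(u_b)=q(y_b)+\langle\Pi p_b,z_b\rangle+\tfrac12z_b^\top Az_b\le-J/4+R^3\sqrt J+CR^3\le-J/8+CR^3.$$
Summing (8) and using Lemma 1(a) gives $\|u_b\|\le\sqrt\tau(\sqrt J+2R^2)$. Hence $J\ge\|u_b\|^2/(2\tau)-4R^4$. Finally, $f(x_b)-f(x_a)\le q(u_b)+\|u_b\|^3/6$, and (9) completes the proof. ∎

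Consider the epoch $[a,b]$ starting at $a=iP$. Define $Z_i=1/\tau_{a,b}$ if it exits, and $Z_i=0$ otherwise. An exit thus implies $Z_i\ge1$.

**Lemma 3.** $\displaystyle\sum_{i=0}^M\mathbb EZ_i\le32D/R^2+CR(M+1)$.

*Proof.* Split cycle $i$ into consecutive epochs, and suppose the cycle is good. For small $c_0$, Lemma 2 shows that an exiting epoch of clock length $\tau$ decreases $f$ by at least $R^2/(32\tau)$. At most one epoch does not exit. Therefore
$$f(x_{(i+1)P})-f(x_{iP})\le-R^2Z_i/32+CR^3.$$

If the cycle is not good, the same bound holds with $CS^2$ in place of $CR^3$. Indeed, by (5), any part of a cycle increases $f$ by at most $S^2/2$. If $\|\nabla f(x_{iP})\|\ge3S$, Lemma 2 still applies to the first epoch. Otherwise (9) gives $Z_i\le5S/R$.

Since $S^2(PS)^{-10}\le R^3$ for $S\ge C_*$, we may take expectations, sum over $i$ and apply A4. ∎

## B Proof of Theorem 1

Let $\mathcal E_i$ be the event that cycle $i$ is good, $Z_i=0$, and $\mathbb E[Z_{i+1}\mid\mathcal F_{(i+1)P}]\le1/3$. By Markov's inequality and Lemma 3,
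$$\frac1M\sum_{i=0}^{M-1}\mathbb P(\mathcal E_i^c)\le(PS)^{-10}+\frac4M\sum_{i=0}^M\mathbb EZ_i\le(PS)^{-10}+\frac{128}{c_0^2C_1}+Cc_0\le0.1. \tag{10}$$
Put $a=iP$ and $b=(i+1)P$, and use the notation of Appendix A with base index $a$. It remains to show that $g'=\nabla f(x_b)$ has norm at most 1 on $\mathcal E_i$.

### B.1 Directions of positive curvature

Since $Z_i=0$, we have $\|u_t\|\le R$ and $\|e_t\|\le R^2/2$ for $a\le t\le b$. Unrolling SGD gives
$$\Pi u_b=-\sum_{j=a}^{b-1}h_jU_{j+1,b}\Pi(g+e_j)+z_b. \tag{11}$$
These matrices commute, and $\sum_jh_jU_{j+1,b}\succeq U_{a,b}\succeq0$ because $\tau_{a,b}=1$. Hence
$$\|U_{a,b}\Pi g\|\le R+R^2/2+R^3\le3R.$$
Multiply (11) by $A$ and use the telescoping identity $\sum_jh_jAU_{j+1,b}=\mathrm{Id}-U_{a,b}$. This gives
$$\Pi g'=\Pi g+Au_b+\Pi e_b=U_{a,b}\Pi g-\sum_jh_jAU_{j+1,b}e_j+Az_b+\Pi e_b.$$
By (6), (7) and Lemma 1(d), we obtain $\|\Pi g'\|\le5R+Cc_0^2\le1/2$.

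### B.2 The remaining directions

Condition on $\mathcal F_b$, and note that $\mathcal E_i\in\mathcal F_b$. Let $\theta$ be the end of the first epoch of cycle $i+1$. This epoch exits with probability at most $1/3$.

We first observe that $\|g'\|<3S$. Otherwise every stochastic gradient in the epoch would have a component of at least $S$ along $g'$, and an exit would be certain. So (9) gives $\|x_\theta-x_b\|\le2R$.

Keep $H=\nabla^2f(x_a)$, which is within $R$ of $\nabla^2f(x_b)$. Put
$$u_t'=x_t-x_b,\qquad e_t'=\nabla f(x_t)-g'-Hu_t'.$$
For $b\le t<\theta$ we have $\|e_t'\|\le2R^2$, and
$$\Pi^\perp u'_{t+1}=(\mathrm{Id}+h_tB)\Pi^\perp u'_t-h_t\Pi^\perp(g'+e'_t+\xi_t).$$
Multiplying by $V_{b,t+1}$ and summing, we find
$$V_{b,\theta}\Pi^\perp u'_\theta=-\sum_{b\le t<\theta}h_tV_{b,t+1}\Pi^\perp(g'+e'_t+\xi_t).$$

Multiply by $\mathrm{Id}+B$ and take expectations. The noise term vanishes because $\theta$ is a bounded stopping time. Define
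$$G=\mathbb E\sum_{b\le t<\theta}h_t(\mathrm{Id}+B)V_{b,t+1}.$$
By (6), $\|(\mathrm{Id}+B)V_{b,\theta}\|\le1+1/\tau_{b,\theta}\le2+Z_{i+1}$. Together with (7), this gives
$$\|G\Pi^\perp g'\|\le2R\,(2+\tfrac13)+C\iota R^2\le\tfrac13.$$

The random matrix defining $G$ is positive semidefinite. If there is no exit, its eigenvalue corresponding to an eigenvalue $\lambda>0$ of $B$ is
$$\frac{1+\lambda}{\lambda}\Big(1-\prod_{t=b}^{b+P-1}(1+h_t\lambda)^{-1}\Big)\ge1.$$
For $\lambda=0$ that eigenvalue equals 1. Thus $G\succeq\frac23\mathrm{Id}$, and $\|\Pi^\perp g'\|\le1/2$. Combining this with B.1 and (10) proves the theorem. ∎

## C Proof of Theorem 2

Let $a$ be the start of a cycle and condition on $\mathcal F_a$. Let $v$ be a unit eigenvector for the least eigenvalue $-\lambda$ of $H=\nabla^2f(x_a)$. We show that if $\lambda\ge C\log(Pd\sigma/\sigma_0)$, then the first epoch exits with probability greater than $1/3$. This excludes such an eigenvalue at $x_{(i+1)P}$ on $\mathcal E_i$, so the theorem follows from (10).

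The steps $j\ge a$ with $\tau_{a,j}<1/4$ have total rate at least $1/4$. Choose one with $h_j\ge1/(4P)$. Then $\tau_{j+1,a+P}\ge1/2$.

Run a second copy of SGD with the same random inputs, except that the $v$-component of $\zeta_j$ is negated. The two runs have the same law. Let $\delta_t$ be their difference, so that $\|\delta_{j+1}\|=2h_j|\langle v,\zeta_j\rangle|$ and $\delta_{j+1}$ is parallel to $v$.

The rescaled ball has radius $S_0=\sigma_0/\epsilon\ge\sigma_0/\sigma$. The density of $\langle v,\zeta_j\rangle$ is at most $\sqrt d/S_0$. Hence, with probability at least $0.98$,
$$\|\delta_{j+1}\|\ge S_0/(200P\sqrt d). \tag{12}$$

Let $\theta$ be the first index $t\ge j+1$ by which either run has exited or the cycle has ended. For $j<t<\theta$, A2 and A5 give
$$\delta_{t+1}=(\mathrm{Id}-h_tH)\delta_t-h_tE_t\delta_t-h_tm_t.$$
Here $E_t$ is determined by the past and $\|E_t\|\le R$. The vector $m_t$ has conditional mean zero, and $\|m_t\|\le L\|\delta_t\|$.

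Normalize by setting
$$\hat\delta_t=\frac{\delta_t}{\|\delta_{j+1}\|\prod_{j<s<t}(1+h_s\lambda)}.$$
The matrix $(\mathrm{Id}-h_tH)/(1+h_t\lambda)$ is a symmetric contraction that fixes $v$. Therefore
$$\mathbb E\|\hat\delta_{t\wedge\theta}\|^2\le\prod_s\big((1+h_sR)^2+h_s^2L^2\big)\le e^{2R+\bar hL^2}\le2.$$
Taking the $v$-component of the recursion, and bounding its drift and martingale parts separately, gives
$$\mathbb E\big|\langle v,\hat\delta_\theta-\hat\delta_{j+1}\rangle\big|\le\sqrt2\big(R+L\sqrt{\bar h}\big)\le0.01.$$
So $\|\hat\delta_\theta\|\ge1/2$ with probability at least $0.98$.

Suppose this event and (12) both hold, and neither run exits. Since $1+h_t\lambda\ge2^{h_t\lambda}$, we would have
$$2R\ge\|\delta_{a+P}\|\ge2^{\lambda/2}S_0/(400P\sqrt d).$$
This contradicts the lower bound on $\lambda$. Thus at least one run exits with probability at least $0.96$, and each exits with probability at least $0.48$. ∎

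## D Proof of Theorem 3

All our hard instances have variables $(u,y)$ with $y\in\mathbb R^{100T^2}$ and $y_0=0$. The noise acts only on $y$. It is i.i.d., and equals $S$ times a uniformly random signed coordinate vector. With probability at least $0.99$, the first $T$ noise vectors use distinct coordinates. We work on this event here and in Appendix E.

**Lemma 4.** *Let $f(u,y)=W(u)+\frac L4\|y\|^2$. If $t\le T$ is not cold, then $\|\nabla_yf(x_t)\|\ge2$.*

*Proof.* Let $m\le n$ be minimal with $\tau_{t-m,t}\ge1/L$. For $t-m\le s<t$,
$$\prod_{s<j<t}(1-Lh_j/2)\ge1-L\tau_{s+1,t}/2\ge1/2.$$
The noise vectors are orthogonal, so
$$\|y_t\|^2\ge\frac{S^2}4\sum_{s=t-m}^{t-1}h_s^2\ge\frac{S^2}{4nL^2}.$$
Hence $\|\nabla_yf(x_t)\|=\frac L2\|y_t\|\ge S/(4\sqrt n)\ge2$. ∎

Take a minimal cover of the cold clock values. Let $t_i$ be the first cold index whose clock lies in its $i$-th interval. Define
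$$f(u,y)=\sum_{i=1}^{\mathcal N}8\cos(u^{(i)}/2)+\frac L4\|y\|^2.$$
The gradient is $L$-Lipschitz and the Hessian is 1-Lipschitz. For any $u_0$, the initial gap is at most $16\mathcal N\le D$.

Each coordinate of $u$ evolves by $u\mapsto u+4h_t\sin(u/2)$. The composition of the first $t_i$ such maps is continuous and fixes both $0$ and $2\pi$. We can therefore choose $u_0^{(i)}$ so that $u^{(i)}_{t_i}=\pi$.

If $t$ is cold and its clock lies in the $i$-th interval, then $|u_t^{(i)}-\pi|\le4\tau_{t_i,t}\le2$. The corresponding partial derivative has magnitude at least $4\cos1>2$. Lemma 4 covers all other indices. ∎

## E Proof of Theorem 4

### E.1 I.i.d. schedules

Take
$$f(u,y)=\frac D2\cos(8u/D)+\frac L4\|y\|^2,\qquad u_0=\pi D/16.$$
This instance satisfies A1–A4. While the clock is at most $D/32$, we have $|u_t-u_0|\le D/8$, and so $|\partial_uf|\ge4\cos1>2$.

Let $\mu=\mathbb Eh_t$. If $\mu T\le D/1000$, Markov's inequality shows that the final clock is at most $D/32$ with probability at least $0.96$. This proves the claim in that case.

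Suppose instead that $\mu T>D/1000$. Since $e^{-v}\le1-v/2$ on $[0,1]$, every $t\ge n$ satisfies
$$\mathbb P(t\text{ is cold})\le e\,\mathbb Ee^{-L\tau_{t-n,t}}\le\exp\Big(1-\frac{nLD}{2000T}\Big).$$
For $T\le cDS^2L/\log(DSL)$, these probabilities sum to at most $0.01$. Cold indices $t<n$ have clock below $1/L\le D/32$, so their gradients are large. Lemma 4 covers the indices that are not cold. ∎

### E.2 Arbitrary rules

We build a slope with barriers that disappear when $\|y\|$ is small. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[4,\infty)$. Let $\ell=D/4$, let $\kappa$ be a large absolute constant, and take $C_*$ large in terms of $\kappa$. Starting from the origin, use
$$f(u,y)=-2\ell\sin(u/\ell)+4\kappa\sin(u/\kappa)\,\chi\big(\|y\|^2/\kappa^2\big)+\tfrac12\|y\|^2.$$
The middle term has second derivative $O(1/\kappa)$ and third derivative $O(1/\kappa^2)$ in operator norm, uniformly in the dimension. The initial gap is at most $2\ell+4\kappa\le D$. Thus A1–A4 hold. Moreover,
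$$\partial_uf=-2\cos(u/\ell)+4\cos(u/\kappa)\,\chi\big(\|y\|^2/\kappa^2\big),\qquad\nabla_yf=\lambda(u,y)\,y,$$
where $\lambda(u,y)\in[\frac12,\frac32]$. Each step moves $u$ by at most $6h_t\le1$.

No point with $|u|\le\ell$ has gradient norm at most 1. If $\|y\|\le\kappa$, then $|\partial_uf|\ge2\cos1>1$. Otherwise $\|\nabla_yf\|\ge\kappa/2>1$. Also, $\partial_uf<0$ for $u\in[-\pi\kappa,-\pi\kappa/2]$, so $u_t\ge-\pi\kappa>-\ell$ for all $t$. Success therefore requires $u_t>\ell$ for some $t\le T$.

On the way, $u$ must cross at least $cD$ disjoint intervals of the form $2\pi\kappa j+[-\kappa,\kappa]$. On such an interval, $\partial_uf>0$ whenever $\|y\|\ge2\kappa$. A crossing requires rightward steps of total length at least $2\kappa-1$ that start inside the interval. All of these steps have $\|y_t\|<2\kappa$. Consequently, success requires
$$\sum_{t<T}h_t\,\mathbf 1\{\|y_t\|<2\kappa\}\ge cD. \tag{13}$$

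The noise at step $t$ is orthogonal to $y_t$, so
$$\|y_{t+1}\|^2\ge(1-3h_t)\|y_t\|^2+h_t^2S^2.$$
Put $Q=8\kappa^2$ and $Y_t=\min(\|y_t\|^2,Q)$. Then
$$Y_{t+1}-Y_t\ge\min\big(Q-Y_t,\ h_t^2S^2-3Qh_t\big).$$
The second entry is at least $h_t-(3Q+1)^2/(4S^2)$. The first is nonnegative, and it exceeds $h_t$ when $\|y_t\|<2\kappa$. Thus
$$h_t\,\mathbf 1\{\|y_t\|<2\kappa\}\le Y_{t+1}-Y_t+C/S^2.$$
Summing and comparing with (13) gives $cD\le Q+CT/S^2$, and hence $T\ge cDS^2$. The argument applies to all sequences of rates simultaneously. ∎

## F Proof of Theorem 5

We first record a fact about a profile of order $k$. Any $m$ consecutive sampled values of $\psi$ satisfy
$$\sum\psi\ge c\,m\Big(\frac m{m+P}\Big)^k. \tag{14}$$
Indeed, at most $4sP$ sample points per period have $\min(u,1-u)<s$. So at most $4s(m+P)$ of the $m$ points do. Taking $s=m/(8(m+P))$ leaves at least $m/2$ points with $\psi\ge\alpha s^k$.

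### F.1 Upper bounds

**Constant rate.** For $h\le1/L$, the standard descent inequality [6] gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2D}{hT}+LhS^2.$$
Take $h=1/(10LS^2)$ and $T\ge200DS^2L$, and apply Markov's inequality. This covers the first two rows of the table.

**Profile of order $k$.** Take $\eta_{\min}=0$ and scale the rates so that $\tau_{0,P}=1$. By (14) and the upper bound on $\psi$, for $1\le i\le P$,
$$h_{P-i}\le Ci^k/P^{k+1},\qquad\tau_{P-i,P}\ge c(i/P)^{k+1}.$$
Thus $\bar h\le C/P$. Splitting the sum at $i=PL^{-1/(k+1)}\ge1$ gives
$$\nu\le C\sum_{i=1}^P\min\Big(\frac{Li^k}{P^{k+1}},\frac1i\Big)^2\le\frac{CL^{1/(k+1)}}P.$$
Condition (4) holds for $P=\lceil CS^2L^{1/(k+1)}\log^4S\rceil$. Theorem 1 then gives $T=O(DS^2L^{1/(k+1)}\log^5S)$.

**Multi-step with restarts.** Use $m=\lceil\log_2L\rceil$ stages of $N$ steps each. In stage $i=1,\dots,m$, use the rate $2^{-i}/(N(1-2^{-m}))$. Then $\tau_{0,P}=1$ and $\bar h\le1/N$.

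During stage $i$ we have $1/L+\tau_{j,P}\ge2^{-i-1}$. Each stage therefore contributes at most $16/N$ to $\nu$. Condition (4) holds for $N=\lceil CS^2\log^5S\rceil$, and Theorem 1 gives $T=O(DS^2\log^7S)$. This also covers the last row.

### F.2 Lower bounds

Theorem 4 gives the second row and the last two rows. For the others, Theorem 3 shows that success requires $\mathcal N>D/16$.

**$K$-piece schedules.** Consider a monotone run $h_a,\dots,h_{b-1}$ and its cold indices $t\in[a,b]$. Those with $t<a+n$ have $\tau_{a,t}<1/L$, so one interval covers them.

Let $t'$ and $t''$ be the first and last of the other cold indices, if there are any. Each of the windows $[t'-n,t')$ and $[t''-n,t'')$ contains a rate below $1/(Ln)$. By monotonicity, all rates between the windows are also below $1/(Ln)$. Hence
$$\tau_{t',t''}\le(b-a)/(Ln)+1/L.$$
Summing over the runs gives
$$\mathcal N\le3K+\frac{2T}{Ln}. \tag{15}$$
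If $K\le D/100$, success requires $T\ge cDS^2L$.

**Profile of order $k$.** Suppose the schedule succeeds, with arbitrary period and endpoint rates. Let $h_{\max}=\sqrt{\rho\epsilon}\,\eta_{\max}$. If $T\ge cDS^2L$, there is nothing to prove. Otherwise (15) and $K\le2(T/P+1)$ give
$$P\le CT/D.$$
Since $\mathcal N\le1+2Th_{\max}$, we also have $Th_{\max}\ge cD$.

Because $\mathcal N>1$, some index $t\ge n$ is cold. Every rate is at least $h_{\max}$ times the corresponding value of $\psi$. So (14), with $m=n$, gives
$$h_{\max}\le\frac{C}{Ln}\Big(1+\frac Pn\Big)^k.$$
Put $X=T/(Dn)$. These three bounds yield $X(1+CX)^k\ge cL$. Hence $X\ge cL^{1/(k+1)}$, that is,
$$T\ge cDS^2L^{1/(k+1)}.$$
Taking $k=1$ and $k=2$ gives the triangular and cosine rows. Substituting (3) gives the exponents in the last column. ∎
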